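# A Short Proof That Shortest Paths with Recourse Can Be Found in Strongly Polynomial Time, Given Reset and Nonnegative Arclengths

Claude

*Autonomous unpublished manuscript*

## Abstract

In the shortest path with recourse problem, a traveler sees the random lengths of the arcs leaving a node on arriving there, and wants to reach a sink at least expected cost. We consider finitely supported, nonnegative arclengths that are drawn afresh at each visit. Provan's main theorem states that a Dijkstra-like procedure solves this problem in $O(rn^2)$ steps, for $n$ nodes and $r$ listed arclength values. That theorem is false as stated: the procedure returns a wrong value on a three-node network. We prove by an elementary argument that the problem can nevertheless be solved exactly in a number of arithmetic steps polynomial in $r$. The only outside algorithms used are minimum cut and Gaussian elimination. Our polynomial has high degree, and we do not recover the bound $O(rn^2)$.

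Keywords: recourse; stochastic shortest path; Markov decision process; strongly polynomial algorithm

## 1 Introduction

An instance of the *shortest path with recourse (SPR) problem* is a directed network $G=(N,A)$ on $n$ nodes, with a sink $t$ reachable from every node. Arcs leaving $t$ are discarded. Each arc $(i,j)$ has a random length $L_{ij}\ge 0$ taking finitely many values. On arriving at $i$, the traveler sees the lengths of the outgoing arcs and chooses one. We assume *reset*: each visit draws the lengths anew, independently of the past. The distributions come in one of two forms.

**Arc-independent arclengths:** Each arc has a list of lengths with positive probabilities, and different arcs are independent.

**Node-independent arclengths:** Each node has a list of scenarios with positive probabilities, and a scenario gives the lengths of all its outgoing arcs.

Let $r$ be the total number of arclength values listed. The *optimal value* of a node is the least expected length of a trip from it, over all strategies that reach $t$ with probability 1. A *step* is an exact arithmetic operation or comparison. An algorithm is *strongly polynomial* if its number of steps is polynomial in the number of input entries and, on rational data, its numbers have polynomial bit length.

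Theorem 1 of Provan [14] asserts that his Procedure RECOURSE finds all optimal values in $O(rn^2)$ steps. That statement cannot be proved, because the procedure is incorrect.

**Lemma 1** *Procedure RECOURSE of [14] returns a wrong value on an acyclic three-node network with positive arclengths.*

**Proof** The procedure keeps labels $\hat v_i$, a threshold $\hat u$, and a probability $\rho_{ij}$ assigned to each arc, all initially 0. For $i\ne t$ let $\eta_i=1-\sum_j\rho_{ij}$. An iteration raises $\hat u$ at rate 1 and $\hat v_i$ at rate $y_i=\eta_i+\sum_j\rho_{ij}y_j$, where $y_t=0$. It ends when $\hat u=l+\hat v_j$ for the smallest unused length $l$ of some arc $(i,j)$ with $\eta_i>0$. The unassigned outcomes at $i$ with $L_{ij}=l$ are then permanently assigned to that arc. The procedure stops when every $\eta_i$ is 0.

Take $t=3$, $L_{12}=1$ and $L_{13}=4$, and let $L_{23}$ be 1 or 9 with equal probability. The run has no ties:

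| iteration | $(y_1,y_2)$ | new $\hat u$ | new $(\hat v_1,\hat v_2)$ | arc, length | new $(\eta_1,\eta_2)$ |
|---|---|---|---|---|---|
| 1 | $(1,1)$ | 1 | $(1,1)$ | $(2,3)$, 1 | $(1,\frac12)$ |
| 2 | $(1,\frac12)$ | 3 | $(3,2)$ | $(1,2)$, 1 | $(0,\frac12)$ |
| 3 | $(\frac12,\frac12)$ | 9 | $(6,5)$ | $(2,3)$, 9 | $(0,0)$ |

The value returned for node 1 is 6, but arc $(1,3)$ reaches $t$ at cost 4. □

The fault is in the ratio test (10) of [14], which ignores arcs out of nodes with $\eta_i=0$. Labels grow at different rates, so an arc that was best when assigned can later be overtaken.

Correct algorithms follow from general linear programming. Nikolova and Karger [12] and Boyles and Rambha [2] treat reset models as Markov decision processes, which the ellipsoid and interior point methods solve in polynomial time (see Littman, Dean and Kaelbling [11]). A step bound independent of the numerical data, as claimed in [14], is much harder to obtain. Ye [19] proved one for a fixed discount factor, and Kaul and Végh [9] show that path-following methods cannot give one in general. The only earlier route we know is the strongly polynomial linear programming algorithm of OpenAI [13], improved by Li, Tang and Fang [10]. It rests on lattice basis reduction and an elaborate recursive price search.

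We give a direct proof. It uses two outside facts: a minimum source–sink cut in a directed network with nonnegative capacities [6], and a solution of a consistent system of linear equations [5], can each be found in strongly polynomial time. Section 2 writes SPR as a small linear program. Section 3 solves it in polynomial time by raising sets of labels. Section 4 makes the number of steps depend on $r$ alone. The gain over [10, 13] is in simplicity, and we claim none in speed.

Several ingredients have precedents:

- Inspecting independent offers one at a time is a device from auction theory [1].
- Closure of the feasible set under maxima is classical [3].
- Our raises resemble cut canceling [7] and graph balancing [16], and we use them in Huard's method of centers [8].
- Weighted least squares steps appear in Vavasis and Ye [18].
- Our search resembles the look-ahead Newton method [4], with an analysis in the manner of Goemans and Radzik [15].
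- Lemma 5 is a pigeonhole argument of the kind used by Strassen [17]. Bounding the number of numerical scales by counting polynomials is also part of [13]; see [10, Section 4.2].

## 2 A small linear program for the SPR problem

A *system* has a finite set $V$ of states and a finite set of actions. Action $a$ has a tail $i_a\in V$, a cost $c_a$, and a probability distribution $P_a$ on $V$. It *leads* from $i_a$ to each $j$ with $P_a(j)>0$. Its *slack* at a labeling $v\in\mathbb R^V$ is
$$s_a(v)=c_a+P_av-v_{i_a},\qquad\text{where } P_av=\sum_jP_a(j)v_j .$$
The action is *tight* if this is 0. A labeling is *feasible* if all slacks are nonnegative, and *strict* if all are positive. Inequalities between vectors are componentwise.

The componentwise maximum of two feasible labelings is feasible: at a given tail it agrees with one of them, and elsewhere it is no smaller. Adding a constant to all labels changes no slack. We therefore identify labelings that differ by a constant, and by default take $v_t=0$.

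We turn an SPR instance into a system whose states are the nodes of $G$ and some auxiliary states.

**Node-independent case.** Node $i\ne t$ has one action, of cost 0, which draws a scenario $k$ and moves to a state $(i,k)$. That state has one action for each arc $(i,j)$. It moves to $j$ and costs the length of the arc in scenario $k$.

**Arc-independent case.** Order the arcs out of each node $i\neq t$. An *offer* is one of these arcs together with one of its lengths. The traveler inspects the arcs in order, holding one offer at a time. There is a state $(o,o')$ for each pair of offers at $i$, meaning that $o$ is held and $o'$ has just been seen.

Node $i$ has one action, of cost 0, which draws the offer $o$ of its first arc and moves to $(o,o)$. State $(o,o')$ has two actions, "keep $o$" and "keep $o'$". If $o'$ belongs to the last arc, the action pays the length of the kept offer and moves to its head. Otherwise it costs 0, draws the offer of the next arc, and moves to the pair (kept offer, new offer).

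In both cases the costs are nonnegative and every state can reach $t$. Let $K$ be the set of feasible labelings, let $P_0$ be the uniform distribution on $V$, and put $z(v)=P_0v-v_t$. Our linear program is
$$z^*=\max\{z(v):v\in K\}.\tag{1}$$

The constraint $z(v)\ge M$ is the constraint of one more action, the *return action* $0$, with tail $t$, cost $-M$ and distribution $P_0$. Write $K(M)$ for the enlarged system and for its feasible set. It is *strongly connected*: every state can reach every other. Let $q\ge2$ bound its numbers of states and actions. We can take $q=O(r^2)$.

The polyhedron $K(M)$ is bounded. Indeed, a recession direction $h$ satisfies $P_ah\ge h_{i_a}$ for all $a$. No action then leads out of the set where $h$ is largest, so $h$ is constant. Since $0\in K(0)$, program (1) has an optimal solution $v^*$.

**Lemma 2** *For any optimal solution $v^*$ of (1), $v_i^*$ is the optimal value of each node $i$. An optimal strategy is obtained from $v^*$ by a graph search.*

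**Proof** Let $S$ be the set of states that cannot reach $t$ by tight actions. No tight action leads out of $S$. If $S$ were nonempty, a small equal increase of its labels would preserve feasibility and increase $z$. So $S$ is empty.

At each state other than $t$, choose a tight action that can lead one step closer to $t$ in the graph of tight actions. The resulting Markov chain reaches $t$ in finite expected time. As its actions are tight, its expected cost from $i$ is $v_i^*$. The traveler can follow this chain.

Conversely, combine the inequalities $v^*_{i_a}\le c_a+P_av^*$ along the actions that select an arc minimizing $L_{ij}+v_j^*$. This gives
$$v_i^*\le E\Big[\min_{(i,j)\in A}\{L_{ij}+v_j^*\}\Big]\qquad(i\in N\setminus\{t\}).$$
By reset and induction on $k$, under any strategy $v_i^*$ is at most the expected length of the first $k$ arcs plus the expected label of the node then occupied. (The trip stops at $t$.) If $t$ is reached with probability 1, the second term tends to 0. □

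Write $\operatorname{gap}(v)=z^*-z(v)$. From any $v\in K$ we can *move to a vertex* of $K$ without increasing the gap. While the tight constraints do not determine $v$, Gaussian elimination gives a nonzero direction that preserves them and does not decrease $z$. Follow it until another constraint becomes tight, which must happen because $K(z(v))$ is bounded. At most $q$ moves are needed.

## 3 A set-raising algorithm for SPR

For Lemmas 3 and 4, consider any strongly connected system with at most $q$ states, at most $q$ actions, and arbitrary real costs.

To *raise* a nonempty proper set $S\subset V$ by $g\ge0$ is to add $g$ to its labels. This lowers $s_a$ by $gP_a(V\setminus S)$ if $i_a\in S$, and increases it by $gP_a(S)$ otherwise. The largest feasible raise from a feasible $v$ is therefore
$$\delta(S)=\min\left\{\frac{s_a(v)}{P_a(V\setminus S)}:\ i_a\in S,\ P_a(V\setminus S)>0\right\}.\tag{2}$$
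Both lemmas rest on one observation.

> (∗) Any feasible $u$ can be reached from any feasible $v$ by fewer than $q$ raises, passing only through feasible labelings.

To see this, take the labelings $\max(v,u-\theta)$ as $\theta$ descends through the distinct values of $u_i-v_i$.

**Lemma 3** *From any feasible labeling, one can compute in $q^{O(1)}$ steps a feasible $v$ such that $s(u)\le q^{2q}s(v)$ for every feasible $u$. In particular, $v$ is strict if any labeling is.*

**Proof** A *round* does the following for each state $j$. Start with $S=V\setminus\{j\}$. While $S$ is nonempty, record the labeling obtained from $v$ by raising $S$ by $\delta(S)$, and delete from $S$ the tail of an action attaining (2). When all $j$ are done, replace $v$ by the average of $v$ and the recorded labelings. This is an average of at most $q^2$ feasible labelings.

For any nonempty $S$ and $j\notin S$, let $S'$ be the last set in the sequence for $j$ that contains $S$. The action $a$ chosen for $S'$ has its tail in $S$, and $P_a(V\setminus S)\ge P_a(V\setminus S')$. Hence $\delta(S)\le\delta(S')$.

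Now take any feasible raise of $S$ from $v$, and any action $a$. One of the averaged labelings gives $a$ at least as much slack as this raise does. If $i_a\in S$, it is $v$ itself. Otherwise it is the recorded raise of $S'$ for $j=i_a$.

Suppose that $s(v)\ge\kappa s(u')$ with $\kappa>0$, and that a feasible $u''$ comes from $u'$ by raising $S$ by $g$. Raising $S$ by $\kappa g$ from $v$ gives slacks at least $\kappa s(u'')\ge0$. So after one round the slacks are at least $\kappa q^{-2}s(u'')$. Starting with $u'=v$ and $\kappa=1$, observation (∗) shows that $q$ rounds suffice. □

**Lemma 4** *If a strict labeling exists, then from any feasible labeling one can compute in $q^{O(1)}$ steps a strict $v$ such that $s(u)\le3q\,s(v)$ for every feasible $u$.*

**Proof** Start with the strict $v$ of Lemma 3. Give each ordered pair $(i,j)$ of states the weight $\sum_{a:\,i_a=i}P_a(j)/s_a(v)$. Let $\operatorname{out}(S)$ and $\operatorname{in}(S)$ be the total weights leaving and entering $S$. As long as some $S$ satisfies
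$$\operatorname{in}(S)>(1+1/q)\operatorname{out}(S),\tag{3}$$
raise it by $g=\delta(S)/(4q^2)$ and recompute the weights.

One minimum cut finds such a set if there is one. Indeed, the right side of (3) minus the left equals $\operatorname{out}(S)/q+\sum_{i\in S}b_i$, where $b_i=\operatorname{out}(\{i\})-\operatorname{in}(\{i\})$. Up to a constant, the terms $b_i$ are represented by arcs from a new source or to a new sink.

Put $x=g\operatorname{out}(S)$. By (2), $1\le\delta(S)\operatorname{out}(S)\le q$, so $1/(4q^2)\le x\le1/(4q)$. The raise keeps $v$ strict and multiplies the product of all slacks by at least
$$(1-g\operatorname{out}(S))(1+g\operatorname{in}(S))\ \ge\ 1+\frac xq-2x^2\ \ge\ 1+\frac1{8q^3}.$$
By Lemma 3 this product can grow by a factor of at most $q^{2q^2}$ in all. So there are $O(q^5\log q)$ raises.

For the final $v$, put $\Psi(u)=\sum_as_a(u)/s_a(v)$, so that $\Psi(v)\le q$. Suppose that raising $S$ by $g$ takes a feasible $u'$ to a feasible $u''$. No action loses more slack than it has, so $g\operatorname{out}(S)\le\Psi(u')$. Since (3) fails,
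$$\Psi(u'')-\Psi(u')=g\,(\operatorname{in}(S)-\operatorname{out}(S))\le\Psi(u')/q .$$
By (∗), every feasible $u$ has $\Psi(u)\le(1+1/q)^q\,q<3q$. □

We call this procedure BALANCE. It *fails* if its starting labeling is infeasible, or if Lemma 3 shows that no strict labeling exists.

We return to (1). Cycles of length zero may leave $K$ without a strict labeling, and we remove this obstacle first. Apply Lemma 3 to $0\in K(-1)$, and let $a$ be any action that is tight at the result. Then $s_a$ vanishes on $K(-1)$, so $a\ne0$ and $c_a=0$. Since $K(-1)$ contains a positive multiple of each point of $K$, $s_a$ vanishes on $K$.

Given $v\in K$, shift it so that $v_{i_a}=0$. Both $v$ and $\max(v,0)$ are feasible, so $P_av=P_a\max(v,0)=0$. Thus $v$ is constant on the set consisting of $i_a$ and the support of $P_a$. For every such $a$, merge these states and delete $a$. This preserves $K$, $z$ and the strong connectivity of $K(M)$, and the computed labeling becomes strict. From now on we work in the merged system.

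For $v\in K$, let $v^+$ be the result of BALANCE in $K(z(v))$, started at $v$. If $v$ is not optimal, then $K(z(v))$ has a strict labeling: move slightly from $v^*$ toward a strict labeling of $K$. A failure therefore proves $v$ optimal. **Whenever a computation of $v^+$ fails, our algorithms halt and output $v$.**

Otherwise, the return slack is $s_0(v^+)=z(v^+)-z(v)$, and Lemma 4 with $u=v^*$ shows it to be at least $\operatorname{gap}(v)/(3q)$. Hence
$$\operatorname{gap}(v^+)\le\Big(1-\frac1{3q}\Big)\operatorname{gap}(v).$$

> **Procedure** SHRINK$(v,F)$
>
> **Input:** A labeling $v\in K$ and a number $F\ge1$.
>
> **Output:** A vertex of $K$ with gap at most $\operatorname{gap}(v)/F$.
>
> **Procedure:** Replace $v$ by $v^+$, $3q\lceil\log_2F\rceil$ times. Then move to a vertex.

**Theorem 1** *For rational data, SPR with reset and nonnegative arc- or node-independent arclengths can be solved exactly in polynomial time.*

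**Proof** Cramer's rule gives a bound $B$, polynomial in the input length, such that $z^*\le2^B$ and every nonoptimal vertex has gap greater than $2^{-B}$. So SHRINK$(0,4^B)$ solves (1), and Lemma 2 applies.

It remains to bound bit lengths. Each round, raise, move toward a vertex, or change of return cost applies a linear map to the vector of labels and costs. The matrix of this map depends only on the probabilities and on discrete choices, and has polynomial bit length. Each update thus adds only polynomially many bits to the numerators and to a common denominator. The cut computations serve only to choose sets. □

## 4 A step bound independent of the data

We speed up SHRINK by guessing upper bounds on the optimal slacks $s^*=(s_a(v^*):a\ne0)$. A correct guess lets us improve one bound. A wrong guess shows that some bound has already made substantial progress.

The bounds come from vertices. For a nonoptimal vertex $v$ of $K$, put $W_a(v)=3q\,s_a(v^+)>0$ for every action of $K(z(v))$. Lemma 4 gives
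$$s_a^*\le W_a(v)\quad(a\ne0),\qquad \operatorname{gap}(v)\le W_0(v)\le3q\operatorname{gap}(v).\tag{4}$$
Let $Z$ be the set of all numbers $W_a(v)$ that can arise in this way. Each can be obtained from the costs, the probabilities and the constant 1 by $q^{O(1)}$ arithmetic operations: solve the equations defining the vertex, then run BALANCE once.

A *squaring chain* is a sequence whose first term is at least 2, and in which every later term is at least the square of its predecessor.

**Lemma 5** *Let $x_1,\dots,x_k$ be real. If each term of a squaring chain can be obtained from $1,x_1,\dots,x_k$ by at most $T$ operations $+,-,\times,\div$, then the chain has at most $(k+1)\ell$ terms, where $\ell=(k+1)(T+k+1)+2$.*

**Proof** Put $Q=2^\ell$. Taking every $\ell$th term of a longer chain gives $R_0,\dots,R_{k+1}$ with $R_0\ge2$ and $R_{j+1}\ge R_j^Q$. By induction, $R_j\ge2\prod_{i<j}R_i^{Q-1}$. List the products $\prod_jR_j^{e_j}$, for $e\in\{0,\dots,Q-1\}^{k+2}$, in order of $\sum_je_jQ^j$. Each is at least twice the one before, so different subsets of them have different sums.

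By induction on $T$, we can write $R_j=f_j(x)/g_j(x)$ with $g_j(x)\ne0$, where $f_j,g_j$ are integer polynomials of degree at most $2^T$ whose absolute coefficients sum to at most $2^{2^T-1}$. Put $D=(k+2)2^TQ$. The $Q^{k+2}\le2^D$ polynomials
$$F_e=\prod_jf_j^{e_j}g_j^{Q-1-e_j}$$
have degree less than $D$ and coefficients of absolute value at most $2^D$.

A subset sum of the $F_e$ is thus specified by $D^k$ integers of absolute value at most $2^{2D}$, so there are at most $2^{3D^{k+1}}$ possible sums. The choice of $\ell$ gives $3D^{k+1}<Q^{k+2}$. Hence two different sets of indices $e$ give the same sum. Evaluating at $x$ and dividing by $\prod_jg_j(x)^{Q-1}$ contradicts the first paragraph. □

Lemma 5 gives an explicit $\Lambda=q^{O(1)}$ that bounds the length of every squaring chain of ratios of members of $Z$. The next procedure uses this bound. It guesses that each coordinate can fall again by the factor by which it has fallen since the last rejection.

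> **Procedure** SEARCH$(U)$
>
> **Input:** A vector $U\in Z^d$.
>
> **Procedure:** Set $U^0=U$. Repeatedly *propose* the vector $\sigma$ with $\sigma_a=U_a^2/U_a^0$, and receive one of two answers.
>
> *Accept:* The answer gives an index $a$ and a member of $Z$ that is at most $\sigma_a/2$. Replace $U_a$ by it.
>
> *Reject:* Set $U^0=U$.

**Lemma 6** *Let $y\in\mathbb R^d$, and suppose that no proposal $\sigma\ge y$ is rejected. After $(d\Lambda+1)^2$ answers, $U_a<y_a$ for some $a$.*

**Proof** An acceptance at $a$ takes the ratio $R=U_a^0/U_a\ge1$ to at least $2R^2$. So at most $d\Lambda$ acceptances occur in a row.

Suppose that the final vector $U^f$ satisfies $U^f\ge y$. Charge each rejection to an index $a$ with $\sigma_a<y_a$. At that moment $U_a^2/U_a^0<U_a^f\le U_a$. Hence $U_a<U_a^0$, so there has been an acceptance at $a$ since $U^0$ was set. It follows that
$$U_a^0/U_a^f\ge2\qquad\text{and}\qquad U_a^0/U_a^f>(U_a/U_a^f)^2 .$$
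All later values of $U_a^0$ are at most the present $U_a$. The ratios $U_a^0/U_a^f$ at the rejections charged to $a$, read backward, therefore form a squaring chain. So there are at most $d\Lambda$ rejections, and at most $d\Lambda+(d\Lambda+1)d\Lambda<(d\Lambda+1)^2$ answers, a contradiction. □

We must now show how to accept a correct guess. For a positive vector $\sigma=(\sigma_a:a\ne0)$, define
$$\gamma(\sigma)=\min\{\operatorname{gap}(u):\ s_a(u)\ge\sigma_a/(6q)\text{ for all }a\ne0\},$$
with $\gamma(\sigma)=\infty$ if there is no such $u$. This number is used only in the analysis. Since $\operatorname{gap}(v^+)\le\operatorname{gap}(v)$, every nonoptimal vertex $v$ satisfies
$$\operatorname{gap}(v)<\gamma(\sigma)\ \Longrightarrow\ W_a(v)<\sigma_a/2\ \text{ for some }a\ne0.\tag{5}$$
To reach a small gap quickly, we start from a possibly infeasible labeling and repair it.

> **Procedure** JUMP$(\sigma,\tau)$
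>
> **Input:** A positive vector $\sigma$ and a number $\tau>0$.
>
> **Output:** A labeling in $K$, or failure.
>
> **Procedure:** Solve the normal equations to find $w$ minimizing $\sum_{a\ne0}(s_a(w)/\sigma_a)^2$. Set $M=z(w)-\tau$ and $v=w$.
>
> Let $\beta$ descend from $q$ to 0 in steps of $1/(18q^2)$. For each value, replace $v$ by the result of BALANCE, started at $v$, in the system with costs $c_a+\beta\sigma_a$ for $a\ne0$ and return cost $-M$.
>
> Report failure if any call fails. Otherwise return $v$.

**Lemma 7** *If $\sigma\ge s^*$ and $\tau\ge13q^2\gamma(\sigma)$, then JUMP$(\sigma,\tau)$ returns a labeling with gap at most $2\tau$.*

**Proof** The sum of squares is at most $q$ at $v^*$, and hence at $w$. So $|s_a(w)|\le q\sigma_a$ for all $a\ne0$.

Let $u$ attain $\gamma=\gamma(\sigma)$, and put $\lambda=1/(12q^2)$. Both labelings $u\pm\lambda(u-w)$ lie in $K$, because their slacks are at least $\frac12\sigma_a/(6q)-\lambda q\sigma_a=0$. Neither has objective value above $z^*$, so
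$$|z(u)-z(w)|\le12q^2\gamma<\tau .$$
Thus $z(u)>M$ and $z^*-M\le\gamma+12q^2\gamma+\tau\le2\tau$.

The labeling $w$ is feasible for $\beta=q$, and $u$ is strict for every $\beta\ge0$. By Lemma 4, a call that starts from a feasible labeling therefore succeeds and leaves each $a\ne0$ with slack at least $\sigma_a/(18q^2)$ in the current system. Its result is then feasible for the next value of $\beta$. The last call returns a point of $K(M)$. □

A second, one-dimensional search supplies $\tau$. Here is the full algorithm.

> **Procedure** SOLVE
>
> **Output:** An optimal solution of (1), delivered by the halting rule of Section 3.
>
> **Procedure:** Move from 0 to a vertex $v^\circ$. Run SEARCH from $(W_a(v^\circ):a\ne0)$, answering each proposal $\sigma$ as follows.
>
> 1. Set $v=v^\circ$. Run an inner SEARCH from the single number $W_0(v^\circ)$, for $(\Lambda+1)^2$ answers. To answer a proposal $\tau$, call JUMP$(\sigma,\tau)$. If it returns a labeling $u$, compute $v'=$ SHRINK$(u,12q)$. If $W_0(v')\le\tau/2$, accept with that number and set $v=v'$. In all other cases reject $\tau$.
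> 2. Replace $v$ by SHRINK$(v,13q^2)$. If $W_a(v)\le\sigma_a/2$ for some $a\ne0$, accept $\sigma$ with that index and number. Otherwise reject $\sigma$.

**Theorem 2** *For SPR with reset and nonnegative real arc- or node-independent arclengths, all optimal values and an optimal strategy can be found in $r^{O(1)}$ steps. On rational data, all numbers computed have bit length polynomial in the input length.*

**Proof** We claim that no outer proposal $\sigma\ge s^*$ is rejected. If $\gamma(\sigma)=\infty$, this follows from (5).

Otherwise put $y=13q^2\gamma(\sigma)$. For an inner proposal $\tau\ge y$, Lemma 7 and (4) give
$$W_0(v')\le3q\cdot\frac{2\tau}{12q}=\frac\tau2,$$
so $\tau$ is not rejected. By Lemma 6, unless the algorithm halts, part 1 ends with $\operatorname{gap}(v)\le W_0(v)<y$. Part 2 then makes $\operatorname{gap}(v)<\gamma(\sigma)$, and (5) proves the claim.

By (4), the outer search always has $U\ge s^*$. Lemma 6 with $y=s^*$ shows that it cannot receive $(q\Lambda+1)^2$ answers. The algorithm must halt before then, and it halts only at an optimal labeling. Each answer takes $q^{O(1)}$ steps, and $q=O(r^2)$. Undoing the merges and applying Lemma 2 gives the values and the strategy.

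On rational data, vertices have polynomial bit length by Cramer's rule. The argument in the proof of Theorem 1 extends this to members of $Z$, and hence to proposals. It applies also to each call of JUMP and SHRINK, with Gaussian elimination bounding the length of $w$. Only vertices and members of $Z$ are carried from one answer to the next, so bit lengths do not accumulate. □

Sections 3 and 4 use only that the system has nonnegative costs and that every state can reach $t$. They therefore solve (1) for any finite Markov decision process with these two properties. We leave open whether some algorithm solves SPR in the $O(rn^2)$ steps claimed in [14].

## References

[1] S. Alaei, H. Fu, N. Haghpanah, J. Hartline, and A. Malekian, Bayesian optimal auctions via multi- to single-agent reduction, Proc. ACM Conference on Electronic Commerce, 2012.

[2] S.D. Boyles and T. Rambha, A note on detecting unbounded instances of the online shortest path problem, Networks 67 (2016), 270–276.

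[3] R.W. Cottle and A.F. Veinott, Jr., Polyhedral sets having a least element, Mathematical Programming 3 (1972), 238–249.

[4] D. Dadush, Z.K. Koh, B. Natura, and L.A. Végh, An accelerated Newton–Dinkelbach method and its application to two variables per inequality systems, Mathematics of Operations Research 48 (2023), 1934–1958.

[5] J. Edmonds, Systems of distinct representatives and linear algebra, Journal of Research of the National Bureau of Standards 71B (1967), 241–245.

[6] J. Edmonds and R.M. Karp, Theoretical improvements in algorithmic efficiency for network flow problems, Journal of the ACM 19 (1972), 248–264.

[7] T.R. Ervolina and S.T. McCormick, Two strongly polynomial cut cancelling algorithms for minimum cost network flow, Discrete Applied Mathematics 46 (1993), 133–165.

[8] P. Huard, Resolution of mathematical programming with nonlinear constraints by the method of centres, in Nonlinear Programming (J. Abadie, ed.), North-Holland, Amsterdam, 1967.

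[9] M. Kaul and L.A. Végh, Markov decision processes have exponential straight line complexity, arXiv:2612.34243, 2026.

[10] Y. Li, J. Tang, and C. Fang, Strongly polynomial linear programming in $O(nm^2+m^{50})$ operations, arXiv:2612.15390, 2026.

[11] M.L. Littman, T.L. Dean, and L.P. Kaelbling, On the complexity of solving Markov decision problems, Proc. Uncertainty in Artificial Intelligence, 1995.

[12] E. Nikolova and D.R. Karger, Route planning under uncertainty: the Canadian traveller problem, Proc. AAAI, 2008, pp. 969–974.

[13] OpenAI, preprint giving a strongly polynomial algorithm for linear programming, 2026. Cited as described in [10].

[14] J.S. Provan, A polynomial-time algorithm to find shortest paths with recourse, Networks 41 (2003), 115–125. All statements here refer to the manuscript of December 2, 2002.

[15] T. Radzik, Newton's method for fractional combinatorial optimization, Proc. IEEE Symposium on Foundations of Computer Science, 1992.

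[16] H. Schneider and M.H. Schneider, Max-balancing weighted directed graphs and matrix scaling, Mathematics of Operations Research 16 (1991), 208–222.

[17] V. Strassen, Polynomials with rational coefficients which are hard to compute, SIAM Journal on Computing 3 (1974), 128–149.

[18] S.A. Vavasis and Y. Ye, A primal-dual interior point method whose running time depends only on the constraint matrix, Mathematical Programming 74 (1996), 79–120.

[19] Y. Ye, The simplex and policy-iteration methods are strongly polynomial for the Markov decision problem with a fixed discount rate, Mathematics of Operations Research 36 (2011), 593–603.
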